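\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm, includefoot]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\hx}{\hat{x}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{An elementary proof of signal recovery from $N+1$ linear measurements of a high-order spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bendory, Edidin, and Kreymer proved that $N+1$ generic linear measurements of a high-order spectrum determine a generic signal in $\C^N$, up to symmetries. More generally, they showed that a birational map given by invariants of a finite group stays birational when it is compressed to $N+1$ generic linear combinations. We give a short, self-contained proof of this theorem. Counting monomials produces a polynomial relation between the sensing matrix and the measurements. Differentiating a relation of least degree, in the manner of Kronecker, then gives a formula for the uncompressed data. The proof needs neither the primitive element theorem nor the dimension theory of varieties.
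\end{abstract}

\section{Introduction}

For a signal $x\in\C^N$, write $\hx[k]$ for its discrete Fourier coefficients, with $k$ read modulo $N$. For $q\geq 3$, the \emph{$q$-th order spectrum} of $x$ is the vector $M_q(x)\in\C^{N^{q-1}}$ with entries
\begin{equation}\label{eq:spectrum}
M_q(x)[k_1,\ldots,k_{q-1}]=\hx[k_1]\cdots\hx[k_{q-1}]\,\hx[-k_1-\cdots-k_{q-1}].
\end{equation}
The cases $q=3$ and $q=4$ are the bispectrum and the trispectrum. These products do not change when $x$ is shifted circularly or multiplied by a $q$-th root of unity. The signals obtained from $x$ by combining the two operations form its \emph{orbit}.

The spectrum is much longer than the signal. With applications to optics and cryo-electron microscopy in mind, Bendory, Edidin, and Kreymer~\cite{BEK} studied recovery from the compressed data
\begin{equation}\label{eq:measurement}
y=AM_q(x),\qquad A\in\C^{K\times N^{q-1}},
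\end{equation}
and obtained the following result. Throughout, \emph{generic} means belonging to a suitable non-empty Zariski open set.

\begin{thm}[{\cite[Theorem 1.1 and Corollary 1.2]{BEK}}]\label{thm.spectra}
Let $q\geq3$ and $K\geq N+1$, and fix a generic matrix $A\in\C^{K\times N^{q-1}}$. Then, for generic $x\in\C^N$, every $z\in\C^N$ with $AM_q(z)=AM_q(x)$ lies in the orbit of~$x$.
\end{thm}

Their main theorem is a statement about birational maps and arbitrary finite groups, given below as Theorem~\ref{thm.main}(ii). The purpose of this note is to prove it using only linear algebra and the chain rule. The idea is to treat the entries of $A$ as variables: the derivative of the $i$-th measurement with respect to $a_{ij}$ is the $j$-th entry of the spectrum, which is exactly what we wish to recover.

Section~\ref{sec:motivation} describes the earlier proofs and the origin of the ideas we use. Section~\ref{sec:theory} contains the proof, and Section~\ref{sec:future} discusses its limits.

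\section{Motivation}\label{sec:motivation}

\subsection{Generic projections and dimension counts}

The proof in~\cite{BEK} delegates its main step to the theorem that an $N$-dimensional variety is birational to a hypersurface in $\C^{N+1}$~\cite[Theorem 1.8]{Shafarevich}. That theorem rests on the choice of a transcendence basis and on the primitive element theorem. One must then go through its proof to see that generic linear forms can serve for both choices.

Later works treat more general signal models or measurements. Breiding, Gesmundo, Micha{\l}ek, and Vannieuwenhoven~\cite{BGMV} use Noether normalization, and Dym and Gortler~\cite{DG} use the dimension theory of semi-algebraic sets. The shortest such argument known to us is due to Gesmundo, Grosdos, and Uschmajew~\cite{GGU}. They cut a variety by hyperplanes through a given point, lowering the dimension of each irreducible component in turn, and separate the finitely many remaining points with one more measurement. There the point is fixed before the measurements are chosen, and the conclusion is uniqueness. To reach the theorem of~\cite{BEK} from it, one must still exchange the two quantifiers and pass from generic injectivity to a rational inverse.

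In the proof below, a single polynomial identity supplies the rational inverse, the open set of matrices, and the open set of signals.

\subsection{Kronecker's method of indeterminates}

Recovering coordinates by differentiating with respect to the coefficients of a linear form is an old device that goes back to Kronecker~\cite{Kronecker}. It gives one of the classical proofs of the primitive element theorem~\cite[Chapter II, \S9]{ZS}. The work closest to ours is in elimination theory, where the inverse of a generic projection is written in terms of the partial derivatives of a polynomial derived from the Chow form; see Jeronimo, Krick, Sabia, and Sombra~\cite[Section 3.1]{JKSS}, and~\cite[Section 3.3]{AGOS} for a recent account. The Chow form is constructed by forming an incidence variety in a product of projective spaces and proving that its projection is a hypersurface~\cite[Section 1.1]{JKSS}.

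Identity~\eqref{eq:chain} below is this classical formula, and we do not claim it as new. The simplification is that none of the geometry behind it is needed. Once all the entries of $A$ are indeterminates, any relation of least degree will do. We never have to know that it is irreducible, that it is unique, or what its zero set is. The two remaining ingredients are also standard: counting monomials is the usual elementary way to find an algebraic dependence, and taking one of least degree is familiar from the proof of the Jacobian criterion~\cite[Section 3.10]{Humphreys}.

\section{Theory}\label{sec:theory}

We first state and prove the general theorem, and then apply it to high-order spectra. The terminology is recalled in Appendix~\ref{sec:appendix}.

\subsection{Main theoretical result}

Consider a polynomial map $T=(f_1,\ldots,f_R)\colon\C^N\to\C^R$ whose coordinates are invariant under a finite group $G$, possibly trivial. Denote by $\tilde T\colon\C^N/G\to\C^R$ the induced map on the variety of orbits.

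\begin{thm}\label{thm.main}
Let $K\geq N+1$. A generic matrix $A\in\C^{K\times R}$ has the following properties.
\begin{enumerate}
\item[(i)] There are polynomials $g,h_1,\ldots,h_R$ on $\C^K$ such that $g(AT(x))$ is not identically zero and
\begin{equation}\label{eq:recovery}
g(AT(x))\,f_j(x)=h_j(AT(x))\qquad\text{for all }x\in\C^N\text{ and }j=1,\ldots,R.
\end{equation}
\item[(ii)] If $\tilde T$ is birational onto its image, then so is $A\circ\tilde T$.
\end{enumerate}
\end{thm}

Part (ii) is~\cite[Theorem 3.1]{BEK}, which is phrased for a generic matrix of rank at least $N+1$. Indeed, such matrices exist only if $K\geq N+1$, and they form a Zariski open subset of $\C^{K\times R}$.

\subsection{Proof of Theorem~\ref{thm.main}}

Regard the entries of $A=(a_{ij})$, of $x$, and of $y=(y_1,\ldots,y_K)$ as independent variables. Call a polynomial $P(A,y)$ a \emph{relation} if $P(A,AT(x))$ is the zero polynomial in $(A,x)$. All degrees below are total degrees.

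A non-zero relation exists because $(A,y)$ has more variables than $(A,x)$. In detail, let $d\geq1$ bound the degrees of the entries of $AT(x)$. The substitution $y=AT(x)$ is a linear map from the polynomials of degree at most $D$ in $(A,y)$ to those of degree at most $dD$ in $(A,x)$. These vector spaces have dimensions
\[
\binom{D+KR+K}{KR+K}\qquad\text{and}\qquad\binom{dD+KR+N}{KR+N},
\]
which grow like $D^{KR+K}$ and $D^{KR+N}$. Since $K>N$, the map has a non-zero kernel for large $D$.

Let $P$ be a non-zero relation of least degree. The substitution leaves polynomials in $A$ alone unchanged, so $P$ involves some $y_i$. Then $\partial P/\partial y_i$ is non-zero and has smaller degree than $P$, so it is not a relation:
\[
\Delta(A,x):=\frac{\partial P}{\partial y_i}(A,AT(x))\not\equiv0.
\]
Now differentiate $P(A,AT(x))=0$ with respect to $a_{ij}$. Only the $i$-th entry of $AT(x)$ contains $a_{ij}$, and its derivative is $f_j(x)$. Hence
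\begin{equation}\label{eq:chain}
\frac{\partial P}{\partial a_{ij}}(A,AT(x))+\frac{\partial P}{\partial y_i}(A,AT(x))\,f_j(x)=0,\qquad j=1,\ldots,R.
\end{equation}

View $\Delta$ as a polynomial in $x$ whose coefficients are polynomials in $A$. The matrices at which some coefficient is non-zero form a non-empty Zariski open set. For each $A$ in this set, \eqref{eq:chain} gives (i), with $g=(\partial P/\partial y_i)(A,\cdot)$ and $h_j=-(\partial P/\partial a_{ij})(A,\cdot)$.

Finally, the hypothesis of (ii) says that $f_1,\ldots,f_R$ generate the field of rational functions on $\C^N/G$. By~(i), each $f_j$ is a rational function of the coordinates of $A\circ\tilde T$. These coordinates therefore generate the same field, which proves (ii). \qed

\begin{remark}
The proof uses only that $\C$ has characteristic zero. It thus covers the fields $\R$ and $\Q$ mentioned in~\cite[Remark 3.2]{BEK} without change.
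\end{remark}

\begin{remark}
The theorem also holds for a generic matrix of any prescribed rank $r$ with $N+1\leq r\leq\min(K,R)$. Properties (i) and (ii) persist when rows are added. It therefore suffices that the first $N+1$ rows lie in the open set found above for $K=N+1$. This set contains a matrix with independent rows, which can be extended to a $K\times R$ matrix of rank $r$. So we obtain a non-empty open subset of the matrices of rank $r$. It is dense, because these matrices form an image of the irreducible variety $GL_K\times GL_R$.
\end{remark}

\subsection{Example: high-order spectra}

We now prove Theorem~\ref{thm.spectra}. Apply Theorem~\ref{thm.main}(i) to $T=M_q$, fix a generic $A$, and let $x$ belong to the non-empty Zariski open set
\[
g(AM_q(x))\,\hx[0]\,\hx[1]\cdots\hx[N-1]\neq0.
\]
Suppose that $AM_q(z)=AM_q(x)$. Evaluating~\eqref{eq:recovery} at $x$ and at $z$ gives $M_q(z)=M_q(x)$. No genericity of $z$ is needed here, since $g$ depends only on the measurements.

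The rest is the well-known uniqueness argument for the full spectrum (see~\cite{BBMZS} for the bispectrum). Put $\rho[k]=\hat z[k]/\hx[k]$. The entries of~\eqref{eq:spectrum} indexed by $(k,\ell,0,\ldots,0)$ give
\[
\rho[k]\,\rho[\ell]\,\rho[-k-\ell]\,\rho[0]^{q-3}=1\qquad\text{for all }k,\ell.
\]
In particular, no $\rho[k]$ vanishes and $\rho[0]^q=1$. Comparing the pairs $(k,1)$ and $(k+1,0)$ yields $\rho[k+1]=\omega\rho[k]$, where $\omega=\rho[1]/\rho[0]$. Thus $\hat z[k]=\rho[0]\,\omega^k\,\hx[k]$, and $\omega^N=1$ by periodicity. So $z$ is a circular shift of $x$ multiplied by the $q$-th root of unity $\rho[0]$. \qed

\section{Future studies}\label{sec:future}

The group plays no role in Theorem~\ref{thm.main}(i). That statement therefore applies to any data that depend polynomially on $N$ parameters, such as the moments in a multi-reference alignment model with known group and noise distributions.

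The method has two limitations. First, the relation $P$ may have very large degree, so~\eqref{eq:chain} is not an efficient algorithm, and we have proved no bound on its sensitivity to noise. It would be useful to find explicit matrices for which the bispectrum has a recovery formula of low degree. Second, differentiation requires the matrix to vary continuously. The argument thus says nothing about sampling individual entries of the spectrum, which is the subject of~\cite[Conjecture 5.1]{BEK}.

\appendix

\section{Algebraic geometry terminology}\label{sec:appendix}

A set is \emph{Zariski open} if its complement is the common zero set of a family of polynomials. The \emph{rational functions} on an irreducible affine variety are the quotients of its polynomial functions. The variety $\C^N/G$ is irreducible, and its polynomial functions are the $G$-invariant polynomials on $\C^N$. In particular, \eqref{eq:recovery} is an identity between polynomial functions on $\C^N/G$.

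Let $F$ be a polynomial map on an irreducible affine variety $V\subset\C^M$, and let $Y$ be the Zariski closure of $F(V)$. We have called $F$ \emph{birational onto its image} when its coordinates generate the field of rational functions on $V$. The definition in~\cite{BEK} asks instead that $F$ restrict to an isomorphism between dense open subsets of $V$ and $Y$. For completeness, we recall why these two standard definitions agree.

If $F$ restricts to such an isomorphism, its inverse expresses the coordinates of $V$ rationally in terms of $F$, so the coordinates of $F$ generate the field. Conversely, suppose that they generate it. Then $v=u(F(v))/w(F(v))$ for a polynomial map $u$ and a polynomial $w$, on the non-empty open set $V_0=\{v\in V: w(F(v))\neq0\}$. Define $\psi=u/w$ on $Y_0=\{y\in Y:w(y)\neq0\}$. The conditions $\psi(y)\in V$ and $F(\psi(y))=y$ are closed in $Y_0$. They hold on the dense subset $F(V_0)=F(V)\cap Y_0$, and hence on all of $Y_0$. Therefore $F\colon V_0\to Y_0$ is an isomorphism with inverse $\psi$.

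\end{document}
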